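# Lower bounds for multigrid preconditioners in the distributed control of parabolic equations on simplicial space-time meshes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Drăgănescu and Hajghassem proved that a multigrid preconditioner for the reduced Hessian in parabolic control has optimal order for certain tensor-product discretizations, and proposed it for other space-time finite elements as well. We determine limits to this extension on nested quasi-uniform simplicial meshes. Let $h$ be the mesh size, $p$ the polynomial degree and $\beta$ the regularization parameter. For the continuous Galerkin method on the uniform (Freudenthal) refinements of any initial mesh, the two-grid preconditioned Hessian has condition number of exact order $\beta^{-2}$ when $h$ is small and $h^2\le\beta\le1$. Without preconditioning the condition number is $O(\beta^{-1})$. Stabilization helps only up to a point. If the mesh facets in some open set stay uniformly inclined to the planes of constant time, then no convergent, energy stable scheme with controls of degree $p$ has two-grid order above $4p/(2p+1)$. A jump penalty attains this order, for $p=1$ on convex polytopes and for all $p$ on boxes. On boxes with $p\ge2$, a weaker penalty gives order two if every simplex has its vertices on two time levels.

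**KEYWORDS**

Multigrid; PDE-constrained optimization; parabolic equations; simplicial space-time meshes; lower bounds

## 1. Introduction

This article is concerned with the limits of multigrid preconditioning for the control problem

$$\min_{y,u}\ \frac12\|y-y_d\|_{L^2(Q)}^2+\frac\beta2\|u\|_{L^2(Q)}^2 \tag{1}$$

subject to

$$\partial_ty-\Delta y=u\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times I,\qquad y(\cdot,0)=0. \tag{2}$$

Here $\Omega\subset\mathbb R^d$ ($d\le3$) is a bounded convex polytope, $I=(0,T)$, $Q=\Omega\times I$ and $\beta>0$.

Eliminating the state leaves a linear system whose operator, the reduced Hessian, has condition number $O(\beta^{-1})$. Building on [14, 11, 8], Drăgănescu and Hajghassem [9] precondition it with the Hessian of the same problem on a grid coarsened in space and time. For the cG(1)dG(0) method with time step $k$, they bound the spectral distance between Hessian and preconditioner by $C\beta^{-1}(k+h^2)$. On numerical grounds they conjecture that $k$ can be replaced by $k^2$ for cG(1)dG(1), and by $k^{3/2}$ for Crank–Nicolson. In each case the preconditioner improves under refinement. They also present the technique as applicable to other space-time finite elements, and leave open how it interacts with the discretization.

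Simplicial meshes of the cylinder $Q$ are the natural test, because coarsening such a mesh coarsens space and time together. The continuous Galerkin method on these meshes converges at the optimal rate in $L^2(I,H^1_0(\Omega))$ for smooth solutions [16]. A version with a separately discretized adjoint is applied to (1)–(2) in [12]. We know of no analysis of the preconditioner of [9] on such meshes.

Our contribution consists of two lower bounds and matching constructions, all for nested quasi-uniform meshes.

Theorem 3.1 shows that, for the continuous Galerkin method of any degree $p$, the preconditioner raises the condition number from $O(\beta^{-1})$ to order $\beta^{-2}$ once $h$ is small and $h^2\le\beta\le1$. This happens for the uniform refinements of *every* initial mesh. For small $\beta$ the multilevel version is not even positive definite, however fine its coarsest grid is taken.

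Theorem 3.2 limits what a better discretization can achieve. If the facets are uniformly inclined to the planes $t=\mathrm{const}$ in some open set, then no convergent, energy stable scheme with controls of degree $p$, continuous or not, has two-grid order above $4p/(2p+1)$. For linear elements this is $4/3$, which is less than the order conjectured for Crank–Nicolson. No degree reaches order two.

Theorem 3.3 shows that this exponent is attained if $p=1$ or $\Omega$ is a box. On boxes with $p\ge2$, it also gives order two when every simplex has its vertices on two time levels.

Several ingredients are known. Hanke and Vogel [11] observed that additive two-level preconditioners can increase the condition number at practical parameter values. The effect found here persists as $h\to0$ with $\beta$ fixed. It is caused by the spurious mode of the continuous Galerkin first derivative, familiar from dispersion analysis [1]. Stevenson and Westerdiep [17] showed that the method of [16] is not uniformly stable in its natural norms. The second lower bound is a form of locking for anisotropic diffusion on non-aligned meshes [2]. Low rates on simplicial meshes for rough parabolic solutions are discussed, for a least-squares method, in [10]. The jump penalties come from [7, 6, 5].

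Section 2 describes the meshes and the schemes. Section 3 states and proves the results, and Section 4 lists what remains open.

## 2. Problem description and background

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(Q)$, with a subscript for other domains. The spatial gradient is $\nabla$, the space-time gradient is $D$, and $n=d+1$. The positive constants $c,C,h_0$ may depend on $Q$, $p$, the mesh hierarchy and the scheme. They never depend on $h$ or $\beta$.

### 2.1. The continuous problem

Let $\mathcal Ku=y$ be the solution of (2), and let $A=-\Delta$ with Dirichlet conditions. The reduced Hessian is $\mathcal G=\mathcal K^*\mathcal K+\beta\mathcal I$. For $m=1,2$ put

$$\|v\|_{(m)}=\|v\|_{H^m(I,L^2(\Omega))}+\|A^mv\|.$$

**Proposition 2.1.** *For $u\in L^2(Q)$,*

$$\|\mathcal Ku\|_{(1)}+\|\mathcal K^*u\|_{(1)}+\|\mathcal K^*\mathcal Ku\|_{(2)}\le C\|u\|. \tag{3}$$

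*Proof.* The first two bounds are standard maximal regularity [9, Propositions 2.1 and 2.2]. Let $y=\mathcal Ku$ and $z=\mathcal K^*y$. Expansion in eigenfunctions of $A$ gives $Az=\mathcal K^*Ay$, so $\|A^2z\|+\|A\partial_tz\|\le C\|u\|$. Finally, $\partial_t^2z=A\partial_tz-\partial_ty$. $\square$

On $V=\{v\in H^1(Q):v=0\text{ on }\partial\Omega\times I\}$, the bilinear form of [9] reduces to

$$B(v,w)=(\partial_tv,w)+(\nabla v,\nabla w)+(v(0),w(0))_\Omega .$$

Integration by parts gives, for $v\in V$,

$$B(\mathcal Ku,v)=(u,v)=B(v,\mathcal K^*u),\qquad B(v,v)=\|\nabla v\|^2+\tfrac12\|v(0)\|_\Omega^2+\tfrac12\|v(T)\|_\Omega^2. \tag{4}$$

We often use Poincaré's inequality $\|v\|\le C\|\nabla v\|$ on $V$.

### 2.2. Simplicial meshes

A *hierarchy* is a nested sequence of conforming simplicial meshes $\mathcal M_h$ of $Q$, indexed by $h=1,\frac12,\frac14,\dots$. Each simplex of $\mathcal M_h$ is assumed to have diameter at most $Ch$ and to contain a ball of radius $ch$. The letter $F$ denotes an interior facet, $(n_x,n_t)$ its unit normal, and $[\cdot]$ the jump across it.

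Let $Q_0\subset Q$ be nonempty and open.

- The hierarchy is *layered in $Q_0$* if there is $\kappa>0$ such that, for every $h$, each simplex meeting $Q_0$ has its vertices on two consecutive planes $t=mk$ and $t=(m+1)k$. Here $k=\kappa h$ and $m\in\mathbb Z$.
- It is *oblique in $Q_0$* if there is $\nu>0$ such that, for every $h$, each facet meeting $Q_0$ has $|n_x|\ge\nu$.

By *uniform refinement* we mean Freudenthal's subdivision [4], which for triangles is the usual division into four. Number the vertices of the initial mesh $\mathcal M_1$, and let $\lambda_0,\dots,\lambda_n$ be the barycentric coordinates of an initial simplex in that order. Then $\mathcal M_h$ is obtained by cutting each initial simplex along the hyperplanes

$$\lambda_i+\dots+\lambda_l\in h\mathbb Z,\qquad 1\le i\le l\le n. \tag{5}$$

This yields a hierarchy, and the vertices of $\mathcal M_h$ have barycentric coordinates in $h\mathbb Z$.

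**Lemma 2.2.** *Every uniformly refined hierarchy is layered in some open set. In addition, either it is oblique in some open set, or each simplex of each $\mathcal M_h$ has its vertices on two time levels.*

*Proof.* Let $S$ be an initial simplex. On the vertices of a simplex of $\mathcal M_h$ inside $S$, each sum in (5) takes two consecutive values of $h\mathbb Z$. So does $\lambda_0=1-(\lambda_1+\dots+\lambda_n)$. Some $S$ has a facet in $\{t=0\}$. There $t=\kappa\lambda_i$ for some $i$, so the hierarchy is layered in the interior of $S$.

If in every $S$ the time is an affine function of one of the sums in (5), then all simplices have their vertices on two time levels. Otherwise there is an $S$ in which each of the finitely many facet directions has $n_x\ne0$. $\square$

In particular, the oblique alternative holds as soon as one initial simplex has vertices at three different times.

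### 2.3. The discrete problems

Fix $p\ge1$. Let $\mathcal S_h$ be the space of possibly discontinuous piecewise polynomials of degree at most $p$ on $\mathcal M_h$. Derivatives of such functions are taken elementwise. The Lagrange interpolant of degree $p$ is $I_h$.

A *scheme* consists of control spaces $\mathcal U_{2h}\subset\mathcal U_h\subset\mathcal S_h$ and linear solution operators $\mathcal K_h:\mathcal U_h\to L^2(Q)$. With $\pi_h$ the $L^2$-projection onto $\mathcal U_h$, we extend $\mathcal K_h$ to $L^2(Q)$ by $\mathcal K_h=\mathcal K_h\pi_h$. Thus $\mathcal K_h^*$ maps into $\mathcal U_h$. The discrete Hessian is

$$\mathcal G_h=\mathcal K_h^*\mathcal K_h+\beta\mathcal I.$$

The scheme is *convergent* if $\mathcal K_hu\to\mathcal Ku$ in $L^2(Q)$ for each $u$. It is *energy stable* if, for all $g\in L^2(Q)$, the discrete adjoint $z=\mathcal K_h^*g$ satisfies

$$|z|_{1,h}^2:=\|\nabla z\|^2+h^{-1}\sum_F|n_x|^2\|[z]\|_F^2\le C\|g\|\,\|z\|. \tag{6}$$

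Suppose that $\mathcal K_h$ is defined by a form $b_h$ whose trial and test spaces are the same subspace of $\mathcal U_h$, and that $b_h(v,v)\ge c|v|_{1,h}^2$. Then (6) holds, because $b_h(z,z)=(g,z)$. Coercivity of this kind also underlies the upwind interior penalty methods of [13].

We use two concrete schemes. In both, $\mathcal U_h=\mathcal S_h\cap C(\overline Q)$ and $\mathcal Y_h=\mathcal U_h\cap V$. Given weights $\gamma_F\in[0,1]$, define on $\mathcal S_h$

$$J_F(v,w)=\sum_{i=0}^ph^{2i-1}\int_F[\partial_t^iv][\partial_t^iw],\qquad J=\sum_F\gamma_FJ_F,\qquad |v|_*^2=\sum_FJ_F(v,v).$$

The *penalized scheme* defines $\mathcal K_hu\in\mathcal Y_h$ by

$$B(\mathcal K_hu,\varphi)+J(\mathcal K_hu,\varphi)=(u,\varphi)\qquad\forall\varphi\in\mathcal Y_h. \tag{7}$$

The *Galerkin scheme* is the case $\gamma_F=0$. By (4), both schemes are well defined and energy stable, and $\|\mathcal K_h\|\le C$. The method of [16] is the Galerkin scheme with $\mathcal Y_h$ restricted to functions vanishing at $t=0$. Theorem 3.1 and its proof apply to that variant without change.

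## 3. The multigrid preconditioners

### 3.1. The two-grid preconditioner

The two-grid preconditioner of [9] is

$$\mathcal T_h=\mathcal G_{2h}\pi_{2h}+\beta(\mathcal I-\pi_{2h})=\mathcal K_{2h}^*\mathcal K_{2h}+\beta\mathcal I. \tag{8}$$

Its quality is measured by the spectral distance [8]

$$d_h=d_\sigma(\mathcal G_h,\mathcal T_h)=\sup_{u\ne0}\left|\ln\frac{(\mathcal G_hu,u)}{(\mathcal T_hu,u)}\right|.$$

Both operators leave $\mathcal U_h$ invariant and equal $\beta\mathcal I$ on its orthogonal complement. Hence $d_h$, and the eigenvalues of $\mathcal T_h^{-1}\mathcal G_h$ other than $1$, are the same on $\mathcal U_h$ as on $L^2(Q)$. We say that a scheme has *two-grid order* $a$ if $d_h=O(h^a)$ for fixed $\beta$.

**Theorem 3.1.** *Consider the Galerkin scheme on a hierarchy that is layered in some open set, for example any uniformly refined hierarchy. For $h\le h_0$ and all $\beta>0$,*

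$$\lambda_{\max}(\mathcal T_h^{-1}\mathcal G_h)\ge1+\frac c\beta,\qquad \lambda_{\min}(\mathcal T_h^{-1}\mathcal G_h)\le\frac{\beta+Ch^2}{\beta+c}. \tag{9}$$

*In particular, $d_h$ does not tend to zero. If also $h^2\le\beta\le1$, then*

$$c\beta^{-2}\le\operatorname{cond}(\mathcal T_h^{-1}\mathcal G_h)\le C\beta^{-2},\qquad\text{whereas}\qquad\operatorname{cond}(\mathcal G_h)\le C\beta^{-1}. \tag{10}$$

Here $\operatorname{cond}$ is the ratio of the extreme eigenvalues. For the next two results, put

$$\alpha=\frac{4p}{2p+1}.$$

**Theorem 3.2.** *Consider a convergent, energy stable scheme on a hierarchy that is oblique in some open set. For $h\le h_0$ and $\beta\ge h^\alpha$,*

$$\sum_{i\ge1}d_{2^{-i}h}\ge c\,\beta^{-1}h^\alpha. \tag{11}$$

*Consequently, $\limsup_{h\to0}h^{-\alpha}d_h\ge c/\beta$ for every $\beta>0$.*

**Theorem 3.3.** *Consider the penalized scheme, and let $h\le h_0$ and $\beta>0$.*

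*(a) Assume that $p=1$ or that $\Omega$ is a box. If $\max(|n_x|,\gamma_F)\ge\nu$ on all interior facets, for a fixed $\nu>0$, then $d_h\le C\beta^{-1}h^\alpha$.*

*(b) Assume that $p\ge2$, that $\Omega$ is a box, and that every simplex has its vertices on two time levels. If $\gamma_F=h$ on all interior facets, then $d_h\le C\beta^{-1}h^2$.*

The condition on the weights in (a) can be met on any hierarchy. Under uniform refinement it suffices to penalize the facets with $n_x=0$. The scheme in (a) is convergent by Proposition 3.11 below. Together with Lemma 2.2, this gives the following dichotomy.

**Corollary 3.4.** *Let the hierarchy be uniformly refined, and assume that $p=1$ or that $\Omega$ is a box. If the hierarchy is oblique in some open set, the largest two-grid order of a convergent, energy stable scheme is exactly $\alpha$. If it is not, and $p\ge2$, then order two is attained.*

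### 3.2. Two-grid analysis for the Galerkin scheme

We show that each mesh carries an oscillatory control that its solver fails to damp. The fine oscillation is invisible to the coarse solver, which produces a large eigenvalue. A variant of the coarse oscillation is damped by the fine solver, which produces a small one.

#### 3.2.1. Oscillatory functions and their properties

Let $\mathcal P$ be the space of continuous $4$-periodic functions on $\mathbb R$ that are polynomials of degree at most $p$ on each interval $[m,m+1]$. For $q\in\mathcal P$, let $\mathsf Dq$ be the $L^2(0,4)$-projection of $q'$ onto $\mathcal P$. With $L_p$ the Legendre polynomial, set

$$s(t)=(-1)^{pm}L_p\big(2(t-m)-1\big),\qquad m\le t\le m+1.$$

Since $L_p(\pm1)=(\pm1)^p$, we have $s\in\mathcal P$. Since $L_p'(\pm1)=(\pm1)^{p-1}p(p+1)/2$, the one-sided derivatives of $s$ at each integer are nonzero and have opposite signs.

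**Lemma 3.5.** *The kernel of $\mathsf D$ is $\operatorname{span}\{1,s\}$. Its range is the orthogonal complement of this space in $\mathcal P$.*

*Proof.* Integration by parts shows that $\mathsf D$ is skew-symmetric, and that $\mathsf Dq=0$ exactly when $q$ is orthogonal to the derivatives of all members of $\mathcal P$. These derivatives are all the periodic piecewise polynomials of degree at most $p-1$ with mean zero. So the condition says that $q$ minus its mean is a multiple of the shifted $L_p$ on each interval. By continuity it is then a multiple of $s$. $\square$

Let the hierarchy be layered in $Q_0$, and fix $\phi\in C_c^\infty(Q_0)$ equal to $1$ on some ball. For a periodic function $q$ write $q_k(t)=q(t/k)$, where $k=\kappa h$.

**Lemma 3.6.** *Fix $q\in\mathcal P$ and let $W=I_h(\phi q_k)$. For small $h$, the function $W$ vanishes near $\partial Q$ and satisfies*

$$\|W-\phi q_k\|_{L^\infty}\le Ch,\qquad\|D(W-\phi q_k)\|_{L^\infty}\le C,\qquad\|\nabla W\|\le C, \tag{12}$$

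$$\big|B(W,\varphi)-k^{-1}(\phi\,(\mathsf Dq)_k,\varphi)\big|\le C\|\nabla\varphi\|\qquad\forall\varphi\in\mathcal Y_h. \tag{13}$$

*Proof.* The support of $W$ lies within distance $Ch$ of that of $\phi$. On each simplex meeting $Q_0$, the function $q_k$ is a polynomial of degree at most $p$. Therefore $|D^{p+1}(\phi q_k)|\le Ch^{-p}$ there, and the interpolation estimates give the first two bounds in (12). The third follows from $\nabla(\phi q_k)=q_k\nabla\phi$.

By (12) and Poincaré's inequality, $B(W,\varphi)$ differs from $k^{-1}(\phi\,(q')_k,\varphi)$ by at most $C\|\nabla\varphi\|$. With $r=q'-\mathsf Dq$, it remains to prove

$$|(r_k,\phi\varphi)|\le Ch\|\nabla\varphi\|. \tag{14}$$

The bounded function $r$ is orthogonal to $\mathcal P$. By periodization, it is orthogonal on $\mathbb R$ to every compactly supported continuous piecewise polynomial of degree at most $p$ on the integer grid. Let $\Pi$ be Lagrange interpolation of degree $p$ in time on the grid $k\mathbb Z$, applied for each $x$. Then $(r_k,\Pi(\phi\varphi))=0$.

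Cover $\operatorname{supp}\phi$ by grid cubes $R=\omega\times[mk,(m+1)k]$ of side $k$. A simplex meeting the interior of $R$ has an edge $t\mapsto(x(t),t)$ that joins the planes $t=mk$ and $t=(m+1)k$. The function $\varphi_R(t)=\varphi(x(t),t)$ is a polynomial of degree at most $p$. Integration along segments of constant time gives

$$\|\varphi-\varphi_R\|_{L^\infty(R)}\le Ch\|\nabla\varphi\|_{L^\infty(R')},$$

where $R'$ is the $Ch$-neighbourhood of $R$. On $R$, the function $\phi$ differs from a constant by $O(h)$. The operator $\Pi$ is bounded in the maximum norm on $R$ and reproduces $\varphi_R$. Hence

$$\|\phi\varphi-\Pi(\phi\varphi)\|_{L^\infty(R)}\le Ch\big(\|\varphi\|_{L^\infty(R')}+\|\nabla\varphi\|_{L^\infty(R')}\big).$$

Square this, multiply by $|R|$, and sum over the cubes. Polynomials on a simplex $\tau$ satisfy $h^n\|\cdot\|^2_{L^\infty(\tau)}\le C\|\cdot\|_\tau^2$, and each simplex meets boundedly many $R'$. We obtain $\|\phi\varphi-\Pi(\phi\varphi)\|\le Ch\|\nabla\varphi\|$, which proves (14). $\square$

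From now on $W_h=I_h(\phi s_k)$.

**Proposition 3.7.** *For small $h$, the Galerkin scheme satisfies*

$$(u,W_h)^2\le C\|u\|\,\|\mathcal K_hu\|\qquad\forall u\in L^2(Q). \tag{15}$$

*For each fixed $\psi\in\mathcal P$ orthogonal to $1$ and $s$, it also satisfies*

$$\|\mathcal K_h(\phi\psi_k)\|\le Ch. \tag{16}$$

*Proof.* Let $y=\mathcal K_hu$. Since $W_h$ vanishes at $t=0$ and $t=T$,

$$(u,W_h)=B(y,W_h)=2(\nabla y,\nabla W_h)-B(W_h,y).$$

By (12), (13) and $\mathsf Ds=0$, this is at most $C\|\nabla y\|$ in absolute value. As $\|\nabla y\|^2\le(u,y)$, we obtain (15).

For (16), Lemma 3.5 provides $q\in\mathcal P$ with $\mathsf Dq=\psi$. Put $W=I_h(\phi q_k)$ and $\varphi=kW-\mathcal K_h(\phi\psi_k)$. By (4) and (13),

$$\|\nabla\varphi\|^2\le B(\varphi,\varphi)\le Ch\|\nabla\varphi\|.$$

Thus $\|\varphi\|\le Ch$. Since $\|kW\|\le Ch$, (16) follows. $\square$

#### 3.2.2. Proof of Theorem 3.1

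*The largest eigenvalue.* Take $u=(\mathcal I-\pi_{2h})W_h$. We first show that

$$c\le\|u\|\le C. \tag{17}$$

The upper bound is clear. For the lower bound, let $\tau\in\mathcal M_{2h}$ lie in the ball where $\phi=1$, so that $W_h=s_k$ on $\tau$. Its vertices lie on planes $t=2mk$ and $t=(2m+2)k$. Shrinking its inscribed ball towards a suitable vertex, by a factor in $[\frac12,1]$, gives a ball in $\tau$ of radius $ch$ centred on the plane $t=(2m+1)k$.

Now $s'$ jumps at odd integers. By scaling and periodicity, the squared $L^2$-distance on this ball from $s_k$ to the polynomials of degree at most $p$ is at least $ch^n$. There are at least $ch^{-n}$ such simplices $\tau$, and $\pi_{2h}W_h$ is a polynomial on each. This proves (17).

Since $(u,W_h)=\|u\|^2$, (15) and (17) give $\|\mathcal K_hu\|\ge c\|u\|$. On the other hand, $\mathcal T_hu=\beta u$. The Rayleigh quotient of $u$ gives the first inequality in (9).

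*The smallest eigenvalue.* The function $\tilde s(t)=s(t/2)$ belongs to $\mathcal P$. It is nonconstant and smooth at $t=1$, so it is not in $\operatorname{span}\{1,s\}$. Let $\psi\neq0$ be its component orthogonal to that space, and take $u=\phi\psi_k$. By (12) on level $2h$, we have $W_{2h}=\phi\tilde s_k+O(h)$. Averaging the periodic factors gives, as $h\to0$,

$$\|u\|^2\to\mu,\qquad(u,W_{2h})\to\mu,\qquad\mu=\tfrac14\|\phi\|^2\int_0^4\psi^2>0.$$

Thus (15) on level $2h$ gives $\|\mathcal K_{2h}u\|\ge c\|u\|$, while (16) gives $\|\mathcal K_hu\|\le Ch\|u\|$. For small $h$ the Rayleigh quotient of $u$ is below $1$, and the second inequality in (9) follows.

The lower bound in (10) follows from (9). The upper bounds hold because $\mathcal G_h$ and $\mathcal T_h$ both lie between $\beta\mathcal I$ and $(\beta+C)\mathcal I$. $\square$

**Remark 1.** The bound on $\lambda_{\max}$ uses only that $\mathcal T_h=\beta\mathcal I$ on $\mathcal U_{2h}^\perp$. It therefore holds for every positive definite choice of the coarse operator in (8), including $\pi_{2h}\mathcal G_h|_{\mathcal U_{2h}}$.

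### 3.3. Two-grid analysis for general and penalized schemes

#### 3.3.1. Jumps and their properties

On an inclined facet, the spatial energy controls the jumps of all time derivatives.

**Lemma 3.8.** *Let $F=\tau^+\cap\tau^-$ have $|n_x|\ge\nu$. For $v\in\mathcal S_h$,*

$$J_F(v,v)\le C\big(\|\nabla v\|_{\tau^+\cup\tau^-}^2+h^{-1}\|[v]\|_F^2\big).$$

*Proof.* Let $r$ be the difference of the polynomials representing $v$ on $\tau^+$ and $\tau^-$. Put $b=n_tn_x/|n_x|^2$, so that $|b|\le1/\nu$. The vector $e=(-b,1)$ is tangent to $F$, and $\partial_t=\partial_e+b\cdot\nabla$. Hence

$$\partial_t^ir=\partial_e^ir+\sum_{l=0}^{i-1}\partial_t^l\partial_e^{\,i-1-l}(b\cdot\nabla r).$$

Apply inverse estimates on $F$ to the first term, and trace and inverse estimates on $\tau^\pm$ to the others. This gives

$$\|\partial_t^ir\|_F\le Ch^{-i}\|[v]\|_F+Ch^{1/2-i}\|\nabla v\|_{\tau^+\cup\tau^-}.$$

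Multiply by $h^{i-1/2}$, square, and sum over $i$. $\square$

Small jumps in turn force $v$ to stay close to one polynomial in time across many elements. Let $|v|_{*,R}$ denote $|v|_*$ with the integrals restricted to $F\cap R$.

**Lemma 3.9.** *Let $R=\omega\times I'\subset Q$, where $\omega$ is open and $I'$ is an open interval of length $\theta\ge h$. For each $v\in\mathcal S_h$ there is a function $\bar v$ on $R$, polynomial of degree at most $p$ in $t$ for almost every $x$, such that*

$$\|v-\bar v\|_R+\theta\|\partial_t(v-\bar v)\|_R\le C\theta^{p+1}h^{-p}|v|_{*,R}. \tag{18}$$

*Proof.* For almost every $x$, the segment $\{x\}\times I'$ meets facets only transversally and in their relative interiors. By quasi-uniformity there are at most $C\theta/h$ crossing times $t_j$. Let $\bar v(x,\cdot)$ be the first polynomial piece of $v(x,\cdot)$. With jumps oriented in the direction of time,

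$$(v-\bar v)(x,t)=\sum_{t_j<t}\ \sum_{i=0}^p[\partial_t^iv](x,t_j)\frac{(t-t_j)^i}{i!}.$$

Using $\theta^i\le(\theta/h)^ph^i$ and the Cauchy–Schwarz inequality, we get

$$\int_{I'}\big(|v-\bar v|^2+\theta^2|\partial_t(v-\bar v)|^2\big)\,dt\le C\theta^2(\theta/h)^{2p}\sum_{j,i}h^{2i-1}\big|[\partial_t^iv](x,t_j)\big|^2.$$

Integrate over $\omega$, noting that $dx=|n_t|\,dS\le dS$ on each facet. $\square$

#### 3.3.2. Proof of Theorem 3.2

We construct a control whose exact state is larger than its discrete state by a fixed factor.

Let $\varepsilon=h^{\alpha/2}/\Lambda$, where $\Lambda\ge1$ will be fixed below. Until then, $C$ and $c_0$ do not depend on $\Lambda$. We have

$$\varepsilon^{p+1/2}h^{-p}=\Lambda^{-p-1/2}. \tag{19}$$

Since $\alpha<2$, we also have $\varepsilon\ge h$ for small $h$.

Fix a ball $\omega$ and a time $t_0$ such that, for small $h$, the cylinder $R=\omega\times(t_0,t_0+\varepsilon)$ lies in the open set where the hierarchy is oblique. Fix nonzero functions $f_1\in C_c^\infty(\omega)$ and $f_2\in C_c^\infty(0,1)$, with $f_2$ orthogonal to the polynomials of degree at most $p$. Let $f$ be $f_1(x)f_2((t-t_0)/\varepsilon)$, normalized so that $\|f\|=1$. Then

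$$\|\partial_tf+\Delta f\|\le C/\varepsilon. \tag{20}$$

Define

$$u=(\mathcal I+\varepsilon^{-2}\mathcal K_h^*\mathcal K_h)^{-1}f,\qquad v=f-u=\mathcal K_h^*(\varepsilon^{-2}\mathcal K_hu)\in\mathcal S_h.$$

Since $(u,v)=\varepsilon^{-2}\|\mathcal K_hu\|^2\ge0$, we have $\|u\|\le1$ and

$$\rho^2:=(f,v)=\|v\|^2+\varepsilon^{-2}\|\mathcal K_hu\|^2.$$

Energy stability gives $|v|_{1,h}^2\le C\rho^2/\varepsilon$. The function $f$ is supported in $R$ and is orthogonal to the function $\bar v$ of Lemma 3.9. Lemmas 3.8 and 3.9 and (19) therefore yield

$$\rho^2=(f,v-\bar v)_R\le C\varepsilon^{p+1}h^{-p}|v|_{1,h}\le C\Lambda^{-p-1/2}\rho.$$

So $\rho$ is as small as we wish when $\Lambda$ is large. On the other hand, integration by parts and (20) give

$$1-\rho^2=(u,f)=-(\mathcal Ku,\partial_tf+\Delta f)\le C\varepsilon^{-1}\|\mathcal Ku\|.$$

Hence $\|\mathcal Ku\|\ge2c_0\varepsilon$ whenever $\rho\le\frac12$, for some $c_0>0$. Fix $\Lambda$ so that $\rho\le\min(\frac12,c_0)$. Then $\|\mathcal K_hu\|\le c_0\varepsilon$. Since $\|u\|\le1$ and $h^\alpha\le\beta$,

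$$\ln\frac{(\mathcal Gu,u)}{(\mathcal G_hu,u)}\ge\ln\frac{\beta+4c_0^2\varepsilon^2}{\beta+c_0^2\varepsilon^2}\ge c\,\beta^{-1}h^\alpha.$$

Now keep $u$ fixed and refine further. By (8) and convergence, the left side equals the telescoping series

$$\sum_{i\ge1}\ln\frac{(\mathcal G_{2^{-i}h}u,u)}{(\mathcal T_{2^{-i}h}u,u)},$$

whose $i$th term is at most $d_{2^{-i}h}$. This proves (11). The bound on the upper limit follows because $\sum_{i\ge1}2^{-i\alpha}<1$. $\square$

#### 3.3.3. Proof of Theorem 3.3

Put $\delta=h^{\alpha/2}$ in case (a) and $\delta=h$ in case (b), so that $h\le\delta\le1$. For $v\in V$ and $\chi\in\mathcal Y_h$, define

$$N(v)=\delta^{-1/2}\|v\|+\|\nabla v\|+\delta^{1/2}\|\partial_tv\|,\qquad E(v,\chi)=N(v-\chi)+J(\chi,\chi)^{1/2}.$$

The trace inequality $\|v(0)\|_\Omega^2\le T^{-1}\|v\|^2+2\|v\|\|\partial_tv\|$ gives

$$\|v(0)\|_\Omega\le CN(v),\qquad|B(v,w)|\le CN(v)N(w). \tag{21}$$

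**Lemma 3.10.** *Under the assumptions of (a) or (b), let $m\in\{1,2\}$ and $\|v\|_{(m)}\le1$. There is $\chi\in\mathcal Y_h$ with $E(v,\chi)\le C\delta^{m-1/2}$.*

*Proof.* Extend $v$ to $t\in\mathbb R$ by a higher-order reflection and a cutoff. This is bounded in both norms that make up $\|\cdot\|_{(m)}$. Take the Fourier transform in time, with variable $\eta$, and expand in the eigenfunctions of $A$, with eigenvalues $\mu_j$. Then

$$\sum_j\int(|\eta|+\mu_j)^{2m}|\hat v_j(\eta)|^2\,d\eta\le C.$$

Let $w$ be the part of $v$ with $|\eta|+\mu_j\le1/\delta$. Plancherel's identity gives

$$N(v-w)\le C\delta^{m-1/2},\qquad\|\partial_t^iw\|_{L^2(\mathbb R,H^l(\Omega))}\le C\delta^{\min(0,\,m-i-l/2)}. \tag{22}$$

The second bound uses $\|\cdot\|_{H^l(\Omega)}\le C\|A^{l/2}\cdot\|_\Omega$ for finite sums of eigenfunctions. This holds for $l\le2$ by convexity. On a box it holds for all $l$, since the eigenfunctions are products of sines. In either case $\|w\|_{H^{p+1}(Q)}\le C\delta^{m-p-1}$.

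In case (a), let $\chi$ be a Scott–Zhang interpolant [15] of $w$ that preserves the lateral boundary condition. In case (b), let $\chi=I_hw$, which obeys the usual estimates because $p+1>n/2$. Put $M=h^p\delta^{m-p-1}$. The elementwise $H^i$-seminorm of $w-\chi$ is at most $Ch^{1-i}M$ for $0\le i\le p+1$. The derivatives of $w$ up to order $p$ have no jumps, so the scaled trace inequality gives

$$h^{-1}\|w-\chi\|+\|D(w-\chi)\|+|\chi|_*\le CM. \tag{23}$$

In case (a) we have $M=\delta^{m-1/2}$, and the lemma follows.

In case (b) we have $M=h^{m-1}$. Then (23) gives the required bound for every term of $E(w,\chi)$ except $\|\nabla(w-\chi)\|$. To treat this term, extend $w$ in space by its sine series. Enclose a simplex $\tau$ in a cube $R$ of side $Ch$, and let $\bar w(t)$ be the spatial mean of $w$ in $R$.

The Lagrange nodes of $\tau$ lie on $p+1$ time levels. So $I_h\bar w$ depends only on $t$ in $\tau$, and $\nabla(\bar w-I_h\bar w)=0$ there. The interpolation estimate and Poincaré's inequality in $x$ give

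$$\|\nabla(w-I_hw)\|_\tau\le Ch^p|w-\bar w|_{H^{p+1}(R)}\le Ch^p\big(\|D^p\nabla w\|_R+h\|\partial_t^{p+1}\nabla w\|_R\big).$$

Square, sum over $\tau$, and use (22) with $m\le2\le p$. The result is $\|\nabla(w-\chi)\|\le Ch^{m-1/2}$. $\square$

**Proposition 3.11.** *Under the assumptions of (a) or (b), for small $h$ and $m\in\{1,2\}$,*

$$\|(\mathcal K-\mathcal K_h)u\|\le C\delta^m\|\mathcal Ku\|_{(m)},\qquad\|(\mathcal K^*-\mathcal K_h^*)u\|\le C\delta^m\|\mathcal K^*u\|_{(m)}. \tag{24}$$

*Proof.* Let $y=\mathcal Ku$, $y_h=\mathcal K_hu$ and $e=y-y_h$. By Lemma 3.10, choose $\chi$ with $E_0:=E(y,\chi)\le C\delta^{m-1/2}\|y\|_{(m)}$. Put

$$\xi=y_h-\chi,\qquad X^2=B(\xi,\xi)+J(\xi,\xi),\qquad Y=\delta^{-1/2}\|\xi\|.$$

We first estimate $\partial_t\xi$. In both cases,

$$\delta^{1/2}(\delta/h)^p|\xi|_*\le CX.$$

Indeed, in case (a) the prefactor is $1$, and each $J_F(\xi,\xi)$ is controlled either by the penalty or by Lemma 3.8. In case (b) the left side equals $J(\xi,\xi)^{1/2}$.

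Given $\Lambda\ge1$ and $h$ small enough, divide $I$ into equal intervals $I'$ of length $\theta\in[\Lambda\delta,2\Lambda\delta]$. On each $R=\Omega\times I'$, apply (18) and the inverse estimate $\|\partial_t\bar\xi\|_R\le C\theta^{-1}\|\bar\xi\|_R$. Summation gives $\|\partial_t\xi\|\le C\theta^{-1}\|\xi\|+C(\theta/h)^p|\xi|_*$. Therefore

$$\delta^{1/2}\|\partial_t\xi\|\le C\Lambda^{-1}Y+C\Lambda^pX, \tag{25}$$

with $C$ independent of $\Lambda$.

Next we use duality. Let $z=\mathcal K^*e$. By (3) and Lemma 3.10, there is $\zeta\in\mathcal Y_h$ with $E(z,\zeta)\le C\delta^{1/2}\|e\|$. From (4) and (7),

$$\|e\|^2=B(e,z-\zeta)+J(y_h,\zeta).$$

Estimating each term, and using the trace bound in (21), we find

$$\delta^{-1/2}\|e\|\le C\big(\delta^{1/2}\|\partial_te\|+\|\nabla e\|+\|e(0)\|_\Omega+J(y_h,y_h)^{1/2}\big).$$

Substituting $e=(y-\chi)-\xi$ and $y_h=\chi+\xi$ gives

$$Y\le C\big(E_0+X+\delta^{1/2}\|\partial_t\xi\|\big).$$

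Insert (25), and fix $\Lambda$ so large that the term in $Y$ is absorbed. Then $Y\le C(E_0+X)$, and by (25) also $N(\xi)\le C(E_0+X)$.

Finally, (4), (7) and (21) give

$$X^2=B(y-\chi,\xi)-J(\chi,\xi)\le CE_0(E_0+X).$$

Hence $X+Y\le CE_0$, and so $\|e\|\le C\delta^{1/2}E_0$. This is the first estimate in (24).

The reflection $t\mapsto T-t$ exchanges the arguments of $B$. It turns $\mathcal K^*$ and $\mathcal K_h^*$ into the forward operators for the reflected hierarchy, which satisfies the same assumptions. This gives the second estimate. $\square$

We can now finish the proof of Theorem 3.3. Let $\mathcal E=\mathcal K_h-\mathcal K$. By (3) and (24), we have $\|\mathcal E\|\le C\delta$ and $\|\mathcal E^*\mathcal K\|\le C\delta^2$. The identity

$$\mathcal G_h-\mathcal G=\mathcal E^*\mathcal K+(\mathcal E^*\mathcal K)^*+\mathcal E^*\mathcal E$$

gives $\|\mathcal G_h-\mathcal G\|\le C\delta^2$. The same holds on level $2h$, so $\|\mathcal G_h-\mathcal T_h\|\le C\delta^2$. Both operators are at least $\beta\mathcal I$, and therefore $d_h\le\ln(1+C\delta^2/\beta)\le C\delta^2/\beta$. $\square$

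**Remark 2.** Suppose that the hierarchy in (a) is oblique in some open set. For a fixed large $i_0$, the terms of (11) with $i>i_0$ sum to at most half of its right side. Hence $\max_{1\le i\le i_0}d_{2^{-i}h}\ge c\beta^{-1}h^\alpha$ for $h\le h_0$ and $h^\alpha\le\beta$. The bound in (a) is thus sharp in both $h$ and $\beta$ on a set of levels with bounded gaps.

### 3.4. The multigrid preconditioner

Algorithm 1 of [9] uses the levels $h,2h,\dots,H=2^{\ell-1}h$ and starts from $\mathcal W_H=\mathcal G_H^{-1}$. For $\eta=H/2,\dots,h$ it defines, on $\mathcal U_\eta$,

$$\mathcal V_\eta=\mathcal W_{2\eta}\pi_{2\eta}+\beta^{-1}(\mathcal I-\pi_{2\eta}),\qquad\mathcal W_\eta=\begin{cases}2\mathcal V_\eta-\mathcal V_\eta\mathcal G_\eta\mathcal V_\eta,&\eta>h,\\ \mathcal V_\eta,&\eta=h.\end{cases}$$

**Corollary 3.12.** *Under the assumptions of Theorem 3.1, there is $\beta_0>0$ such that $\mathcal W_h$ has a negative eigenvalue whenever $\beta<\beta_0$, $\ell\ge3$ and $H\le h_0$.*

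*Proof.* For $\eta=H/2$ we have $\mathcal V_\eta=\mathcal T_\eta^{-1}$, so

$$\mathcal W_\eta=\mathcal T_\eta^{-1}(2\mathcal T_\eta-\mathcal G_\eta)\mathcal T_\eta^{-1}.$$

Let $\beta_0$ be the constant $c$ in (9). Then $\lambda_{\max}(\mathcal T_\eta^{-1}\mathcal G_\eta)>2$, so $(\mathcal W_\eta u,u)<0$ for some $u\in\mathcal U_\eta$. On each finer level, $\mathcal V_\eta u=\mathcal W_{2\eta}u$. Moreover, $\mathcal W_\eta$ is either equal to $\mathcal V_\eta$ or at most $2\mathcal V_\eta$. The quadratic form at $u$ therefore stays negative. $\square$

For the penalized scheme we use [9, Theorem 3.10], which originates in [3]. It states the following. If $0<\mathfrak f\le1$, $\mathfrak K\le\min(0.1,\mathfrak f/8)$ and $d_{2^{-j}H}\le\mathfrak K\mathfrak f^{\,j}$ for $0\le j\le\ell-1$, then $d_\sigma(\mathcal W_h,\mathcal G_h^{-1})\le(\frac14+\mathfrak K)\mathfrak f^{\,\ell-1}$.

**Corollary 3.13.** *Under the assumptions of Theorem 3.3, let $a=\alpha$ in case (a) and $a=2$ in case (b). If $H\le h_0$ and $H^a\le c\beta$, then $d_\sigma(\mathcal W_h,\mathcal G_h^{-1})\le0.35\,(h/H)^a$.*

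*Proof.* Apply the quoted theorem with $\mathfrak f=2^{-a}$ and $\mathfrak K=C\beta^{-1}H^a$. $\square$

## 4. Conclusions and future work

Accuracy for smooth solutions does not make a space-time discretization suitable for the preconditioner of [9]. On uniformly refined simplicial meshes with small $h$ and $h^2\le\beta\le1$, the Galerkin method gives a preconditioned condition number of order $\beta^{-2}$. This is the worst order that uniformly bounded solution operators allow. For $p=1$, or on boxes, a jump penalty makes the preconditioner improve under refinement again. However, a single initial simplex with vertices at three different times caps the two-grid order at $4p/(2p+1)$ for all convergent, energy stable schemes.

Three questions remain. Our lower bounds concern spectra, and we have not derived lower bounds on conjugate gradient iteration counts. For linear elements on meshes whose simplices all span two time levels, Theorem 3.3(a) gives order $4/3$, but the best order is not determined. Finally, Theorem 3.2 assumes, as in [9], that the coarse Hessian is the one the scheme itself produces on the coarse mesh. It does not rule out a higher order for coarse operators built from the fine mesh.
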